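# RECOVERING EVOLUTIONARY TREES FROM CORRUPTED SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what fraction of each sample sequence an adversary may alter before a Jukes-Cantor tree of depth $d$ becomes impossible to recover. Let $\theta$ be the smallest closeness allowed on an edge. The Harmonic Greedy Triplets algorithm tolerates a fraction of order $\theta^{2d}$, and we show that no distance-based algorithm tolerates more. For unrestricted algorithms and every alphabet, the answer is $\theta^{\kappa d}$ up to a factor polynomial in $d$, where $\kappa=2$ if $2\theta^4\le1$ and $\kappa=\ln2/\ln(2\theta^2)<2$ otherwise. Thus triplets of single leaves have the optimal exponent exactly when edges may be at least half as long as the Kesten-Stigum length. For shorter edges, a polynomial-time algorithm based on triplets of weighted leaf averages attains the optimum.

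## 1. Introduction.

The sequences from which evolutionary trees are inferred contain errors. Damaged DNA, contamination and misalignment can affect many taxa at once, and they need not follow any stochastic model. It is therefore useful to know how many errors an algorithm can withstand when nothing is assumed about their arrangement.

For error-free sequences, early guarantees were stated in terms of the *depth* $d$ of the tree, which measures how far an edge can be from the nearest leaves on its two sides [4]. The Harmonic Greedy Triplets (HGT) algorithm of Csűrös and Kao [1, 2] locates each internal node from three leaves whose pairwise closenesses are at least of order $\theta^{2d}$. Later work removed the depth from the picture. When $2\theta^2>1$, the Kesten-Stigum condition, and edge lengths are discretized, $O(\log n)$ sites suffice for $n$ taxa at any depth [3, 10, 11, 14]. Even distance-based algorithms achieve this bound [13].

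This paper shows that the depth matters again once errors are allowed, and determines when the scale $\theta^{2d}$ of HGT is the true limit. Let $\varepsilon^*(d)$ be the largest fraction of each sequence that may be altered while all trees of depth at most $d$ remain recoverable from long sequences. We prove that

$$
c\,d^{-3/2}\,\theta^{\kappa d}\le\varepsilon^*(d)\le C\,d^{C}\,\theta^{\kappa d},
\qquad
\kappa=\begin{cases}\dfrac{\ln2}{\ln(2\theta^2)}&\text{if }2\theta^4>1,\\[2mm] 2&\text{if }2\theta^4\le1.\end{cases}
\tag{1.1}
$$

The exponent changes its form at $2\theta^4=1$ and is unaffected by the Kesten-Stigum threshold. For DNA, the change occurs at an edge mutation probability of about $0.119$, and a probability of $0.05$ gives $\kappa\approx1.25$. The lower bound is attained by a polynomial-time algorithm, *Clipped Probe Triplets* (CPT). The upper bound holds for every algorithm, however long the sequences are.

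The closest earlier work is that of Zhang and Tan [15], who study the same corruption model for Gaussian latent trees. Their algorithms are distance-based and are shown to tolerate $O(\sqrt\ell/\log\ell)$ errors in a sequence of length $\ell$. Hopkins and Li [6] consider inferring the root symbol of a known regular tree. They show by a coupling that altering an inverse-polynomial fraction of the leaves hides that symbol. In our problem, a coupling of this kind gives $\varepsilon^*(d)=O(\theta^d)$, while the analysis of HGT gives $\varepsilon^*(d)=\Omega(\theta^{2d})$. Equation (1.1) closes this quadratic gap.

Several of our tools are borrowed. Defining triplets, the center formula and the test for duplicate nodes come from [1]. Leaf averages weighted by flows come from Evans *et al.* [5], and Roch [13] used such averages to measure distances between deep nodes. Our adversary combines a sequential coupling, in the manner of Marton [9], with a linearization of posterior distributions under weak observations, in the spirit of Janson and Mossel [7].

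Section 2 sets up the model and a robust estimator. Section 3 describes and analyzes CPT. Section 4 proves the impossibility results and also gives bounds in terms of $n$. Section 5 lists what remains open.

## 2. Model and techniques.

**2.1. Model of evolution and corruption.** Fix an alphabet of size $m\ge2$ and put $\alpha=m/(m-1)$. An evolutionary tree $T$ is a rooted binary tree with $n\ge4$ leaves and edge mutation probabilities $0<f\le p_e\le g<1/\alpha$. At each of $\ell$ independent sites, every node $v$ receives a label $X_v$. The root label is uniform. Along an edge $e$, the label is copied with probability $\theta_e=1-\alpha p_e$ and is otherwise redrawn uniformly. Only the leaf labels are observed.

The *closeness* $\sigma_{uv}$ is the product of the $\theta_e$ on the path between $u$ and $v$, and the *distance* is $\Delta_{uv}=-\ln\sigma_{uv}$. The *topology* $\Psi(T)$ is obtained by suppressing the root. Put

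$$\theta=1-\alpha g,\qquad F=-\ln(1-\alpha f),\qquad G=-2\ln\theta .$$

Edges of $\Psi(T)$ have lengths in $[F,G]$, and a path of $i$ such edges has closeness at least $\theta^{i+1}$.

Deleting an edge of $\Psi(T)$ leaves two *clades*, rooted at its endpoints. The *depth* is the least $d$ such that every clade has a leaf within $d$ edges of its root. The *branches* at a node $v$ are the components of $\Psi(T)-v$. In a rooted tree, $u\preceq v$ means that $u$ is $v$ or a descendant of $v$, and $x\wedge y$ is the lowest common ancestor of $x$ and $y$.

An *$\varepsilon$-corruption* changes at most $\varepsilon\ell$ symbols of each sequence. The adversary knows $T$ and the whole sample. An algorithm *tolerates* $\varepsilon$ on a class of trees if, for every tree in the class and every adversary, it returns $\Psi(T)$ with probability tending to $1$ as $\ell\to\infty$. The *tolerance* of the class is the supremum of the values tolerated by some algorithm. Thus $\varepsilon^*(d)$ is the tolerance of the trees of depth at most $d$.

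Algorithms know $m,f,g$ and the class. The positive constants $c,C$, and those in asymptotic notation, depend only on $m,f,g$ and may change between occurrences.

A *distance-based* algorithm reads only the estimates $\hat\sigma_{xy}=1-\alpha\hat p_{xy}$, where $\hat p_{xy}$ is the fraction of sites at which leaves $x$ and $y$ differ. An $\varepsilon$-corruption moves each estimate by at most $2\alpha\varepsilon$. The correctness of HGT follows from two events, called $E_g$ and $E_c$ in [1, 2], which hold whenever all the estimates are accurate to within $c\theta^{2d}$. Hence HGT tolerates $c\theta^{2d}$.

**2.2. Probabilistic techniques.** Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

LEMMA 2.1. *Let $U$ be a set of nodes of $T$, none below another, and let $q\ge2$. For $u\in U$, let $\xi_u$ be a mean-zero function of the labels at and below $u$, with $\|\xi_u\|_q\le b_u$. Then*

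$$\Big\|\sum_{u\in U}\xi_u\Big\|_q^2\le Cq\sum_v\Big(\sum_{u\in U,\,u\preceq v}\sigma_{vu}b_u\Big)^2 .$$

*Proof.* The function $\varphi_u(a)=\mathbb E[\xi_u\mid X_u=a]$ has average zero and is bounded by $mb_u$. For $u\preceq v$, we therefore have $\mathbb E[\xi_u\mid X_v]=\sigma_{vu}\varphi_u(X_v)$.

Reveal the labels of $U$ and its ancestors from the top down, and then reveal the subtrees below $U$ one at a time. Revealing $X_v$ changes the conditional expectation of the sum by at most $2m\sum_{u\preceq v}\sigma_{vu}b_u$. Revealing the subtree of $u$ gives an increment of norm at most $2b_u$. The claim follows from the inequality $\|\sum D_i\|_q^2\le(q-1)\sum\|D_i\|_q^2$ for martingale differences [12]. □

For nonnegative weight vectors $w,w'$ on the leaves, define

$$\langle w,w'\rangle=\sum_{x,y}w_xw'_y\sigma_{xy},\qquad \mu_v(w)=\sum_xw_x\sigma_{vx}.$$

We call $\mu_v(w)$ the *signal* of $w$ at $v$. The triangle inequality for $\Delta$ gives

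$$\langle w,w'\rangle\ge\mu_u(w)\,\sigma_{uv}\,\mu_v(w'),\tag{2.1}$$

with equality if every path from the support of $w$ to that of $w'$ passes through $u$ and then $v$. Let $\theta_v$ be the closeness of the edge above $v$, with $\theta_v=0$ at the root. Then

$$\langle w,w\rangle=\sum_v(1-\theta_v^2)\Big(\sum_{x\preceq v}w_x\sigma_{vx}\Big)^2,\tag{2.2}$$

because the coefficient of $w_xw_y$ on the right telescopes to $\sigma_{xy}$. In particular, the closeness matrix of a tree is positive semidefinite.

Fix $0<\nu\le1$. A *probe* is a vector $w\ge0$ with $\sum_xw_x\le1$ and $\langle w,w\rangle\le\nu^2$. The probes form a convex set. For a symbol $a$, put

$$Y_a(w)=\sum_xw_x\big(\mathbf 1\{X_x=a\}-1/m\big).$$

Then $|Y_a(w)|\le1$ and $\alpha\sum_a\mathbb EY_a(w)^2=\langle w,w\rangle$. Let $\tilde Y_{a,i}(w)$ be the value computed at site $i$ of the corrupted sample. For a clipping level $R$, define

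$$Q(w)=\frac\alpha\ell\sum_{i,a}\min\{\tilde Y_{a,i}(w)^2,R^2\},\qquad B(w,w')=2Q\Big(\frac{w+w'}2\Big)-\frac{Q(w)+Q(w')}2 .$$

These statistics are unchanged by permuting the alphabet at a site. Our positive results therefore also hold for an arbitrary root sequence, as in [1].

The next lemma shows that the adversary moves $B$ by only about $\varepsilon\nu$, whereas it can move $\hat\sigma_{xy}$ by about $\varepsilon$.

LEMMA 2.2. *Let $0<\beta,\delta<1$ and $R=C\nu\sqrt{\ln(2/\beta)}$. Suppose that $\varepsilon\le c\beta/R$ and $\ell\ge C(R/\beta)^2\ln(n/\delta)$. With probability at least $1-\delta$, for every $\varepsilon$-corruption and all probes $w,w'$,*

$$|B(w,w')-\langle w,w'\rangle|\le\beta.\tag{2.3}$$

*Proof.* It suffices to show $|Q(w)-\langle w,w\rangle|\le\beta/3$ for all probes. The function $\phi(t)=\min\{t^2,R^2\}$ is $2R$-Lipschitz and vanishes at $0$. For each symbol $a$ there are three errors.

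*Clipping.* Lemma 2.1 and (2.2) give $\|Y_a(w)\|_q\le C\nu\sqrt q$. Take $q=\ln(C/\beta)$. By Markov's inequality, $\mathbb E[Y_a^2-\phi(Y_a)]\le\Pr\{|Y_a|>R\}\le e^{-q}$.

*Corruption.* We have $\ell^{-1}\sum_i|\tilde Y_{a,i}-Y_{a,i}|\le\varepsilon\sum_xw_x\le\varepsilon$. So the average of $\phi$ changes by at most $2R\varepsilon$.

*Sampling.* Consider the supremum, over all $w\ge0$ of total weight at most $1$, of $|\ell^{-1}\sum_i\phi(Y_{a,i}(w))-\mathbb E\phi(Y_a(w))|$. By symmetrization and the contraction principle [8, Theorem 4.12], its expectation is at most

$$\frac{8R}{\ell}\,\mathbb E\max_x\Big|\sum_i\zeta_i\big(\mathbf 1\{X_{x,i}=a\}-1/m\big)\Big|\le CR\sqrt{\frac{\ln n}{\ell}},$$

where the $\zeta_i$ are independent random signs. One site changes the supremum by at most $\min\{1,R^2\}/\ell\le R/\ell$. By the bounded differences inequality, the supremum is at most $CR\sqrt{\ln(n/\delta)/\ell}$ with probability at least $1-\delta/m$.

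Suitable constants make each of the three errors at most $\beta/(9\alpha m)$. □

**2.3. Graph-theoretic techniques.** For $0<s\le\nu\le1$, call $T$ *$(s,\nu)$-visible* if every clade supports a probe with signal at least $s$ at its root. Section 3 shows that such trees tolerate roughly $s^2/\nu$.

This ratio explains the threshold in (1.1). An average of $2^j$ nearly independent leaves, each $d+j$ edges away, has $s\approx\theta^{d+j}$ and $\nu\approx2^{-j/2}$. Thus $s^2/\nu\approx\theta^{2d}(2\theta^4)^{j/2}$, which increases with $j$ exactly when $2\theta^4>1$.

The definition of $\kappa$ gives $1<\kappa\le2$ and

$$\theta^2(2\theta^2)^{\kappa-1}\le1,\quad\text{with equality if }2\theta^4\ge1.\tag{2.4}$$

We also put $\gamma=\log_2(1/\theta)$ and $\omega=\max\{\gamma,\,2\gamma-\tfrac12\}$.

LEMMA 2.3. *In each of the following classes, all trees are $(s,\nu)$-visible for a common pair $(s,\nu)$ with the stated properties.*

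*(i) Depth at most $d$: $\;s^2/\nu\ge c\theta^{\kappa d}$ and $\ln(2/s)=O(d)$.*

*(ii) At most $n$ leaves: $\;s^2/\nu\ge cn^{-\omega}/\sqrt{\ln n}$ and $\ln(2/s)=O(\ln n)$.*

*Proof.* Consider a clade with root $r$. Let $\psi$ be a probability distribution on those of its leaves that satisfy $\sigma_{rx}\ge s$, and set $w_x=s\psi_x/\sigma_{rx}$. Then $\sum w_x\le1$, $\mu_r(w)=s$, and

$$\langle w,w\rangle=s^2\,\mathbb E\,\sigma_{r,x\wedge y}^{-2}\le1,$$

where $x,y$ are independent with law $\psi$. We obtain $\psi$ from a downward walk that chooses children uniformly and stops at leaves. Two independent walks visit a common node at level $i$ with probability at most $2^{-i}$.

(i) Walk for $j$ steps, and then go to a fixed descendant leaf at most $d$ edges away. With $s=\theta^{d+j+1}$,

$$\mathbb E\,\sigma_{r,x\wedge y}^{-2}\le\theta^{-2}\Big(\sum_{i<j}(2\theta^2)^{-i}+\theta^{-2d}(2\theta^2)^{-j}\Big).$$

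If $2\theta^4>1$, take $j=\lceil(\kappa-1)d\rceil$. The right side is $O(1)$ by (2.4), so $\nu=\min\{1,Cs\}$ works. Otherwise take $j=0$ and $\nu=1$.

(ii) Let $L=\lceil\log_2n\rceil+1$. Level $L$ has at most $n$ nodes, so the walk stops within $L$ steps with probability at least $1/2$. Condition on this event and take $s=\theta^{L+1}$. Then

$$\mathbb E\,\sigma_{r,x\wedge y}^{-2}\le4\theta^{-2}\sum_{i\le L}(2\theta^2)^{-i}\le CL\max\{1,(2\theta^2)^{-L}\},$$

which gives the claim. □

## 3. The CPT algorithm.

Let $T$ be $(s,\nu)$-visible. In this section all nodes belong to $\Psi(T)$. Put $\eta=c/\ln(2/s)\le1/10$ and then $\beta=c\eta s^2$, with sufficiently small constants. Until Theorem 3.3, assume that (2.3) holds. Since it holds for all probes at once, the algorithm may choose its probes from the corrupted data.

**3.1. Triplet centers.** Let $s_0=e^{-6G}s/30$. A *defining triplet* $\mathit{Def}(v)$ for an internal node $v$ consists of three probes $w_1,w_2,w_3$, supported in the three different branches at $v$, each with signal at least $s_0$ at $v$. We estimate these signals by

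$$\hat\mu_v(w_1)=\sqrt{B(w_1,w_2)B(w_1,w_3)/B(w_2,w_3)}$$

and the symmetric formulas. For a leaf $v$, the set $\mathit{Def}(v)$ contains the single probe with weight $\nu$ on $v$, whose signal $\nu$ is known exactly.

A node is *anchored* once the algorithm holds such a set for it. For anchored $u,v$, put

$$\tilde\sigma_{uv}=\min_{w\in\mathit{Def}(u),\;w'\in\mathit{Def}(v)}\frac{B(w,w')}{\hat\mu_u(w)\hat\mu_v(w')},\qquad\tilde\Delta_{uv}=-\ln\tilde\sigma_{uv},$$

with $\tilde\Delta_{uv}=\infty$ if $\tilde\sigma_{uv}\le0$.

LEMMA 3.1. *If $\min\{\Delta_{uv},\tilde\Delta_{uv}\}\le12G$, then $|\tilde\Delta_{uv}-\Delta_{uv}|\le\eta F$. This includes the case of two defining triplets for the same node.*

*Proof.* Two different probes of a defining triplet satisfy $\langle w_i,w_j\rangle=\mu_v(w_i)\mu_v(w_j)\ge s_0^2$. So each $\hat\mu$ has relative error $O(\beta/s^2)$.

By (2.1), every ratio $\langle w,w'\rangle/(\mu_u(w)\mu_v(w'))$ is at least $\sigma_{uv}$. Some pair attains equality. If $u\ne v$, choose each probe outside the branch that contains the other node. If $u=v$ is internal, choose probes in different branches. Hence $|\tilde\sigma_{uv}-\sigma_{uv}|=O(\beta/s^2)$, and the lemma follows from the choice of $\beta$. □

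Call anchored nodes $u,v$ *close* if $\tilde\Delta_{uv}\le5G$. Nodes within distance $4G$ are close, and close nodes are within distance $6G$.

Suppose $v$ and $v'$ are close to $u$. The quantity $\Delta_{vu}+\Delta_{uv'}-\Delta_{vv'}$ is zero if $u$ lies on the path between $v$ and $v'$, and is at least $2F$ otherwise. Lemma 3.1 estimates it within $3\eta F<F$, so the algorithm can tell which case holds. In particular, it can sort the anchored nodes close to $u$ by their branches at $u$.

**3.2. Finding probes.** The subroutine Find-Probe$(u,p)$ takes two distinct close anchored nodes. It seeks a probe in the clade rooted at $u$ that does not contain $p$.

It first grows a tree $S$ with root $u$, treating $p$ as the parent of $u$. To expand a node $v$ that is not a leaf of $T$, it considers the two branches at $v$ that do not contain the parent of $v$. From each, it takes as a child the anchored node close to $v$ with the smallest $\tilde\Delta$ from $v$, if there is one. Give the edges of $S$ their lengths $\tilde\Delta$, and let $\sigma^S$ be the resulting closeness.

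The subroutine then considers the following program, over $w\ge0$ supported on the leaves of $T$ that lie in $S$:

$$\text{maximize }\sum_xw_x\sigma^S_{ux}\quad\text{subject to}\quad\sum_xw_x\le1,\quad\sum_{x,y}w_xw_y\sigma^S_{xy}\le\nu^2/4 .$$

The program is convex by (2.2). The subroutine computes a feasible $w$ whose value is within $s/100$ of the optimum. It returns $w$ if this value is at least $s/12$, and fails otherwise.

LEMMA 3.2. *Any returned vector is a probe in the required clade, with signal at least $s/30$ at $u$. If all nodes of that clade are anchored, the subroutine succeeds.*

*Proof.* The parent and children of each node of $S$ lie in different branches at that node. So $S$ lies in the required clade, and each path of $S$ traces a path of $\Psi(T)$ without backtracking. Every edge of $S$ has true length at least $F$ and error at most $\eta F$. Thus $\sigma^{1+\eta}\le\sigma^S\le\sigma^{1-\eta}$ for all pairs of nodes of $S$.

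If $\sigma\ge(s^2/100)^2$, then $\sigma^{-\eta}\le2$ by the choice of $\eta$. Otherwise both $\sigma$ and $\sigma^S$ are at most $s^2/100$. In either case,

$$\sigma^S\le2\sigma+s^2/100,\qquad\sigma\le2\sigma^S+s^2/100.\tag{3.1}$$

A returned $w$ therefore has $\langle w,w\rangle\le\nu^2/2+s^2/100\le\nu^2$ and $\mu_u(w)\ge(s/12-s/100)/2\ge s/30$.

Now suppose the whole clade is anchored. In each branch at $v$, the neighbor of $v$ is nearer to $v$ by at least $F$ than any other node. Hence $S$ is the clade itself. Let $w^*$ be the probe given by visibility. By (3.1), $w^*/4$ is feasible and has value at least $(s-s/100)/8>s/12+s/100$. □

**3.3. Outline of the algorithm.** Call three distinct anchored nodes *usable* if they are pairwise close and none lies on the path between the other two.

> **Algorithm** Clipped Probe Triplets
>
> (1) Anchor all the leaves.
>
> (2) For each usable $u_1,u_2,u_3$, call Find-Probe on $(u_1,u_2)$, $(u_2,u_3)$ and $(u_3,u_1)$.
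>
> (3) If all three calls succeed, take the three probes as $\mathit{Def}(v)$ for a candidate node $v$. Add $v$ to the anchored nodes if $\tilde\Delta_{uv}>F/2$ for every anchored $u$.
>
> (4) Repeat (2) and (3) until no node can be added.
>
> (5) Output a minimum spanning tree of the anchored nodes under $\tilde\Delta$.

To bound the running time even when (2.3) fails, the algorithm stops if an estimated signal is undefined or zero, or if the anchored set or some tree $S$ exceeds $2n$ nodes.

**3.4. Running time, sample size and tolerance.**

THEOREM 3.3. *Let $T$ be $(s,\nu)$-visible, and let*

$$\varepsilon_0=\frac{c\,s^2}{\nu\ln^{3/2}(2/s)},\qquad\ell\ge C\varepsilon_0^{-2}\ln(n/\delta).$$

*CPT runs in time polynomial in $n$ and $\ell$. With probability at least $1-\delta$, it returns $\Psi(T)$ on every $\varepsilon_0$-corruption of the sample, with all edge lengths accurate to within $F/10$.*

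*Proof.* There are $O(n)$ rounds, each examining $O(n^3)$ triples, and each convex program can be solved to the required accuracy in polynomial time. By Lemma 2.2, we may assume (2.3).

Every candidate is a true node. Indeed, the paths between usable nodes $u_1,u_2,u_3$ meet at an internal node $v$, with $\Delta_{u_iv}\le6G$. By Lemma 3.2, the three probes lie in different branches at $v$ and have signals at least $s_0$ there. By Lemma 3.1, line (3) adds $v$ exactly when it is new.

Suppose some node is unanchored at termination. Root $\Psi(T)$ at a leaf $r$, and let $v$ be an unanchored node with the most edges on its path to $r$. Let $u_1,u_2$ be its children. If the parent of $v$ is $r$, let $u_3=r$. Otherwise let $u_3$ be the sibling of $v$ if that sibling is a leaf, and a child of the sibling if it is not.

These three nodes are anchored, are at most four edges apart, and have center $v$. So they are usable. Each of the three clades searched in line (2) is a single leaf or consists of nodes deeper than $v$, and is therefore fully anchored. All three calls succeed, and $v$ would have been added. This is a contradiction.

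Finally, let $u,v$ be nonadjacent. Then $\Delta_{uv}$ exceeds the length of every edge between them by at least $F$. By Lemma 3.1, $\tilde\Delta_{uv}$ exceeds the estimated length of each such edge. So the minimum spanning tree is $\Psi(T)$, and its edge lengths have error at most $\eta F$. □

Combining this with Lemma 2.3(i) gives the lower bound in (1.1).

COROLLARY 3.4. *On trees of depth at most $d$, CPT withstands $c\,d^{-3/2}\theta^{\kappa d}$-corruptions with probability at least $1-\delta$ whenever $\ell\ge Cd^3\theta^{-2\kappa d}\ln(n/\delta)$.*

Since the depth is always $O(\log n)$, sequences of polynomial length suffice.

## 4. Impossibility results.

Given a rooted binary tree $D$, take four copies with roots $r_1,\dots,r_4$. Join them as $((r_1,r_2),(r_3,r_4))$ to form $T$, and as $((r_1,r_3),(r_2,r_4))$ to form $T'$. All edges have closeness $\theta$. Let $P$ and $P'$ be the laws of the leaf labels at one site. Let $P_0$ be their law when the four copies have independent uniform root labels.

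**4.1. Distance-based algorithms.**

THEOREM 4.1. *For $d\ge2$, no distance-based algorithm tolerates $2\theta^{2d-2}$ on the complete binary trees of height $d$.*

*Proof.* Let $D$ be complete of height $d-2$, and define $\varepsilon$ by $\varepsilon/(1-\varepsilon)=\theta^{2d-2}-\theta^{2d}$. Let $W$ be the law that gives one uniform symbol to all leaves of copies $1,3$ and an independent uniform symbol to all leaves of copies $2,4$. Define $W'$ in the same way with the pairs $1,2$ and $3,4$.

The mixtures $(1-\varepsilon)P+\varepsilon W$ and $(1-\varepsilon)P'+\varepsilon W'$ have the same closeness matrix. Within a copy, and across the pairs $1,4$ and $2,3$, this is immediate. Across the other pairs, it is the identity $(1-\varepsilon)\theta^{2d-2}=(1-\varepsilon)\theta^{2d}+\varepsilon$.

Equality of the matrices is a rational linear condition on the two laws, and both mixtures have full support. So there are rational laws $\bar P,\bar P'$ with equal matrices, within total variation $\varepsilon/2$ of the two mixtures. Let $\ell\to\infty$ through multiples of a common denominator. With probability tending to $1$, the adversary can rewrite at most $2\varepsilon\ell$ sites to make the empirical law exactly $\bar P$ under $T$, and exactly $\bar P'$ under $T'$. The algorithm then receives the same input from both trees. □

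**4.2. A sparse tree.** To defeat all algorithms, the adversary must make the entire site distributions agree.

LEMMA 4.2. *Suppose each of $P$ and $P'$ can be coupled to $P_0$ so that every leaf disagrees with probability at most $\varepsilon$. Then any class containing $T$ and $T'$ has tolerance at most $2\varepsilon$.*

*Proof.* The adversary applies the coupling independently at each site, unless the result would exceed its budget $2\varepsilon\ell$. By Chernoff's bound, this exception has probability at most $ne^{-\varepsilon\ell/3}$. Under either tree, the corrupted sample is thus within that total variation distance of $P_0^{\otimes\ell}$. □

By symmetry, it suffices to couple $P$ to $P_0$. If the two processes share all their copy and redraw choices, a leaf at level $i$ of $D$ disagrees with probability at most $\theta^i$. But the depth condition forces $D$ to have a leaf at level at most $d$, so this coupling cannot prove a bound below $\theta^d$. We will make shallow leaves scarce and couple them separately.

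Let $k=d-2$, and assume throughout that $k$ is sufficiently large. The nodes of $D$ are binary words, and the root is the empty word. A word $v$ is a leaf if it ends in $k$ zeros or has length $|v|=2k$. Otherwise it has children $v0$ and $v1$. Every node has a descendant leaf within $k$ edges, so $T$ and $T'$ have depth at most $d$.

Put $J=\lfloor(\kappa-1)k-K\ln k\rfloor$ for a large constant $K$, so that $0<J<k$. The *core* consists of the words of length at most $J$. A leaf is *near* if its length is at most $k+J$, and *far* otherwise. The near leaves are $0^k$ and the words $u10^k$ with $|u|<J$. Exactly one of them lies below each word of length $J$.

For a set $S$ of near leaves, put

$$\rho_v=\sum_{x\in S,\;x\preceq v}\sigma_{vx}^2 .$$

Below a core node, one near leaf is reached by appending only zeros, and it is at least $k-J$ edges away. The others are $k+t$ edges away with $1\le t\le J$, and there are at most $2^t$ for each $t$. Hence, for large enough $K$,

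$$\rho_v\le\theta^{2(k-J)}+\theta^{2k}\sum_{t=1}^J(2\theta^2)^t\le k^{-8}\qquad\text{for every core node }v.\tag{4.1}$$

Indeed, the first term is at most $\theta^{2K\ln k}$. The second is at most $k\theta^{2k}$ if $2\theta^2\le1$. Otherwise it is at most $k(2\theta^2)^{-K\ln k}$, by (2.4).

**4.3. Posterior estimates.** Define the vector $h_v\in\mathbb R^m$ so that $(1+h_v)/m$ is the conditional law of $X_v$ given the labels of the leaves of $S$ below $v$. Its entries average to zero, and each has expectation zero. With $|\cdot|$ denoting the maximum norm, $|h_v|\le m$. Bayes' rule gives

$$h_v=(\theta h_{v0})\star(\theta h_{v1}),\qquad a\star b=\frac{(1+a)(1+b)}{1+\overline{ab}}-1,$$

where products are entrywise and the bar denotes the average entry.

We only apply $\star$ to vectors with average zero and entries at least $-\theta$, so the denominator is at least $(1-\theta)^2$. The identity

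$$a\star b-a-b=\frac{ab-(1+a+b)\,\overline{ab}}{1+\overline{ab}}$$

shows that

$$|a\star b-a-b|\le C|a||b|.\tag{4.2}$$

Differentiating the same identity shows that, for four vectors of norm at most $\tau$,

$$|a\star b-a'\star b'|\le(1+C\tau)\big(|a-a'|+|b-b'|\big).\tag{4.3}$$

If $|v|\ge J$, then $h_v=\sigma_{vx}h_x$ when a leaf $x\in S$ lies below $v$, and $h_v=0$ when none does.

LEMMA 4.3. *For every $S$ and every core node $v$, $\;\|h_v\|_k\le k\sqrt{\rho_v}$.*

*Proof.* We use induction upward from level $J$. For $|u|<J$, let $\xi_u=h_u-\theta h_{u0}-\theta h_{u1}$, which has expectation zero. Unfolding the recursion gives

$$h_v=\sum_{x\in S,\;x\preceq v}\sigma_{vx}h_x+\sum_{i=|v|}^{J-1}\ \sum_{u\preceq v,\;|u|=i}\sigma_{vu}\xi_u .$$

For a core node $w$ and $|w|\le i\le J$, we have $\sum_{u\preceq w,\,|u|=i}\sigma_{wu}^2\rho_u=\rho_w$. Together with (4.1), this gives

$$\sum_{w\preceq v,\;w\text{ in the core}}\sigma_{vw}^2\rho_w^2\le k^{-7}\rho_v.\tag{4.4}$$

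Apply Lemma 2.1 entrywise, in the subtree of $v$ and with $q=k$, to the sum over leaves. Its squared norm is at most $Ck\sum_{w\preceq v}\sigma_{vw}^2\rho_w^2$. The core nodes are covered by (4.4). The other nodes contribute at most $\sum_x\sigma_{vx}^2\sum_{t\ge0}\theta^{2t}\le C\rho_v$. So the sum over leaves has norm at most $C\sqrt{k\rho_v}$.

The joint law of the labels in the subtrees of $u0$ and $u1$ has density at most $m$ with respect to the product of its marginals. By (4.2), the induction hypothesis and $\rho_u=\theta^2(\rho_{u0}+\rho_{u1})$,

$$\|\xi_u\|_k\le C\|h_{u0}\|_k\|h_{u1}\|_k\le Ck^2\rho_u .$$

Now apply Lemma 2.1 to level $i$, with $b_u=Ck^2\sigma_{vu}\rho_u$. The inner sum at $w$ is $Ck^2\sigma_{vw}\rho_w$. By (4.4), this level has squared norm at most $Ck^5k^{-7}\rho_v$. There are fewer than $k$ levels, so together they have norm at most $C\sqrt{\rho_v}$.

Thus $\|h_v\|_k\le C\sqrt{k\rho_v}$, with $C$ independent of $v$ and $k$. This is at most $k\sqrt{\rho_v}$ for large $k$. □

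Call a labeling of $S$ *calm* if $|h_v|\le k^{-2}$ at every core node of all four copies. Each copy has the same marginal law under $P$ and $P_0$. By Lemma 4.3, (4.1) and Markov's inequality, under either law,

$$\Pr\{\text{the labeling of }S\text{ is not calm}\}\le2^{k+2}k^{-k}\le\theta^{2k}.\tag{4.5}$$

Let $X,X'$ be two calm labelings, with vectors $h,h'$. Iterating (4.3) and using $(1+Ck^{-2})^{2k}=O(1)$, we obtain at every node $v$

$$|h_v-h'_v|\le C\sum_{x\in S,\;x\preceq v}\sigma_{vx}\mathbf 1\{X_x\ne X'_x\}.\tag{4.6}$$

**4.4. Tolerance and depth.**

THEOREM 4.4. *For every $m\ge2$, all $0<f\le g<1/\alpha$ and every $d\ge2$,*

$$c\,d^{-3/2}\theta^{\kappa d}\le\varepsilon^*(d)\le C\,d^C\theta^{\kappa d}.$$

*Proof.* The lower bound is Corollary 3.4. For the upper bound we may assume that $d$ is large. We couple $X\sim P$ to $X'\sim P_0$ in two stages, and write $\varepsilon_y=\Pr\{X_y\ne X'_y\}$.

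*Near leaves.* Order the near leaves of all four copies by nondecreasing length. Generate their labels in this order, each time coupling the two conditional laws maximally.

Consider the step for $y$, which we may take to lie in the first copy. Let $S$ be the set of earlier leaves. Write the path to $y$ as $r_1=v_0,\dots,v_L=y$, and let $u_i$ be the sibling of $v_i$. Let $(1+z_i)/m$ be the conditional law of $X_{v_i}$ given the leaves of $S$ that are not below $v_i$. Define $z'_i$ in the same way for $X'$. Both sequences obey the recursion

$$z_i=\theta\,\big(z_{i-1}\star\theta h_{u_i}\big),$$

with $h'$ in place of $h$ for $z'$. Their initial values are $z'_0=0$ and

$$z_0=\theta\big(\theta h_{r_2}\star\theta^2(\theta h_{r_3}\star\theta h_{r_4})\big).$$

In particular, $|z_0|\le C\sum_{i\ne1}|h_{r_i}|$ by (4.2).

Suppose both labelings of $S$ are calm. A sibling $u_i$ outside the core has no near leaf below it, so $|h_{u_i}|\le k^{-2}$ for all $i$. By (4.2), $|z_i|\le\theta|z_{i-1}|+Ck^{-2}$. Hence all $z_i$, and likewise all $z_i'$, are $O(k^{-2})$. Now (4.3) and (4.6) give

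$$|z_L-z'_L|\le C\theta^{|y|}|z_0|+C\sum_x\sigma_{xy}\mathbf 1\{X_x\ne X'_x\},$$

where $x$ ranges over the earlier leaves of the first copy. The left side bounds the total variation distance between the two conditional laws at $y$. Taking expectations and using (4.5),

$$\varepsilon_y\le2\theta^{2k}+C\theta^{|y|}\,\mathbb E|z_0|+C\sum_x\sigma_{xy}\varepsilon_x.\tag{4.7}$$

Let $|y|=k+j$. In each copy, $S$ has at most $2^t$ leaves of length $k+t$ for $0\le t\le j$, and none longer. Therefore

$$\theta^{2|y|}\rho_{r_i}\le\theta^{4k}\sum_{t=0}^j(2\theta^4)^t\le k\,\theta^{2\kappa k}.$$

The last inequality is immediate if $2\theta^4\le1$. Otherwise each term is at most its value at $t=(\kappa-1)k$, which is $\theta^{2\kappa k}$ by (2.4). By Lemma 4.3, the middle term of (4.7) is thus at most $Ck^{3/2}\theta^{\kappa k}$.

For an earlier leaf $x$, the node $v=x\wedge y$ lies in the core. Also $\sigma_{xy}\le\sigma_{vx}^2$, since $|x|\le|y|$. So (4.1) gives $\sum_x\sigma_{xy}\le k^{-7}$. Induction along the order now yields

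$$\varepsilon_y\le Ck^{3/2}\theta^{\kappa k}\qquad\text{for every near leaf }y.\tag{4.8}$$

*Far leaves.* Now let $S$ be the set of all near leaves. Given their labels, draw the four root labels of each process from their conditional law, coupled arbitrarily. The remaining labels then form a downward Markov chain. Its transition probability into $v$, from parent symbol $a$ to symbol $b$, is

$$\Big(\theta\,\mathbf 1\{a=b\}+\frac{1-\theta}m\Big)\frac{1+h_v(b)}{1+\theta h_v(a)} .$$

Couple these transitions maximally. The denominator is at least $1-\theta$, so the kernel is Lipschitz in $h_v$. At $h_v=0$, two different rows have total variation distance $\theta$. Hence, given parent symbols $a,a'$, the labels at $v$ disagree with probability at most

$$(\theta+C|h_v|)\,\mathbf 1\{a\ne a'\}+C|h_v-h'_v| .$$

For a calm labeling, the sum of $|h_v|$ along any downward path is $O(1)$. The core contributes at most $1/k$, and the rest is bounded by a geometric series. Along $t$ consecutive edges, the factors $\theta+C|h_v|$ therefore multiply to at most $C\theta^t$. With (4.5) and (4.6), a far leaf $y$ satisfies

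$$\varepsilon_y\le2\theta^{2k}+C\theta^{|y|}+C\sum_{v\succeq y}\sigma_{vy}\sum_{x\in S,\;x\preceq v}\sigma_{vx}\varepsilon_x,$$

where $v$ ranges within the copy containing $y$.

Here $\sigma_{vy}\le\sigma_{vx}$, since $|x|<|y|$. A core node $v$ thus contributes at most $\rho_v\max_x\varepsilon_x$. Any other $v$ has at most one near leaf below it, and contributes at most $\sigma_{vy}\max_x\varepsilon_x$. The double sum is therefore $O(\max_x\varepsilon_x)$. By (4.8) and the choice of $J$,

$$\varepsilon_y\le C\theta^{k+J}+Ck^{3/2}\theta^{\kappa k}\le Ck^C\theta^{\kappa k}.$$

Lemma 4.2 completes the proof. □

**4.5. Tolerance and the number of taxa.** Recall that $\gamma=\log_2(1/\theta)$ and $\omega=\max\{\gamma,2\gamma-\frac12\}$. By Theorem 4.1, distance-based algorithms tolerate only $O(n^{-2\gamma})$ on trees with at most $n$ leaves. The next theorem shows that they lose a power of $n$ for every $\theta$.

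THEOREM 4.5. *On trees with at most $n$ leaves, CPT tolerates $cn^{-\omega}/\ln^2n$. If $2\theta^2\ge1$ or $m=2$, the tolerance of this class is at most $Cn^{-\omega}$.*

*Proof.* The first claim follows from Lemma 2.3(ii) and Theorem 3.3. For the second, let $D$ be complete of height $k=\lfloor\log_2n\rfloor-2$. Sharing the copy and redraw choices gives disagreement probability at most $\theta^k=O(n^{-\gamma})$. This settles the case $2\theta^2\ge1$.

Now let $m=2$ and $2\theta^2<1$, and put $N=2^{k+2}$. Let $\Phi$ be any function of the leaf labels that changes by at most $1/N$ when one label changes. Under $P_0$, reveal the labels from the top down. By the shared-choice coupling, a node at level $i$ changes the conditional expectation of $\Phi$ by at most $(2\theta)^{k-i}/N$. Hence

$$\operatorname{Var}_{P_0}\Phi\le\frac4{N^2}\sum_{i\le k}2^i(2\theta)^{2(k-i)}\le C2^{-k}.$$

Define $h_{r_i}$ using all the leaves of copy $i$, and let $\pi$ be the joint law of the four root labels in $T$. Then

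$$\frac{dP}{dP_0}=\sum_{a_1,\dots,a_4}\pi(a_1,\dots,a_4)\prod_i\big(1+h_{r_i}(a_i)\big).$$

The linear terms vanish because $\pi$ has uniform marginals. Every other nonconstant term has at least two factors, which are bounded and independent under $P_0$. So $\|dP/dP_0-1\|_2\le C\,\mathbb E|h_{r_1}|^2$.

For $m=2$, the mutual information between the root $r$ of a tree and its leaves is at most $\sum_x\sigma_{rx}^2$ [5, Theorem 1.3]. Pinsker's inequality then gives $\mathbb E|h_{r_1}|^2\le C(2\theta^2)^k$. By Cauchy-Schwarz,

$$|\mathbb E_P\Phi-\mathbb E_{P_0}\Phi|\le C2^{-k/2}(2\theta^2)^k=O(n^{-\omega}).$$

By Kantorovich duality, some coupling has an expected fraction $O(n^{-\omega})$ of disagreeing leaves. The automorphisms of $T$ preserve $P$ and $P_0$ and act transitively on the leaves. Averaging the coupling over them gives the same bound at each leaf, and Lemma 4.2 applies. □

## 5. Discussion and future research.

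On trees of depth $d$, HGT tolerates as much corruption as any distance-based algorithm, up to a constant factor. When $2\theta^4\le1$, no algorithm of any kind improves its exponent. When $2\theta^4>1$, averaging leaves and clipping the averages at each site gives an exponential improvement, and the resulting exponent is optimal.

Three questions remain. We have not determined the power of $d$ in (1.1). The upper bound of Theorem 4.5 is not proved for $m>2$ with $2\theta^2<1$, although Theorem 4.4 has no such restriction. Finally, CPT uses about $\varepsilon^{-2}\log n$ sites at its largest corruption rate $\varepsilon$, and we do not know whether about $\varepsilon^{-1}$ sites would suffice when edges are short.
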